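# Global Guarantees for Bregman Co-clustering: An Approximation Scheme and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman co-clustering, introduced by Banerjee, Dhillon, Ghosh, Merugu and Modha, partitions the rows and columns of a matrix so that the matrix is well reconstructed from prescribed summary statistics. Their algorithm reaches a local optimum. Later work gave constant-factor guarantees for block averages under a curvature bound. We obtain the following global guarantees for fixed numbers of row and column clusters. (i) For all four constraint sets of the framework, and any divergence and measure of bounded condition number, there is a deterministic polynomial-time $(1+\varepsilon)$-approximation. (ii) For I-divergence with the richest constraint set, every table of $N$ counts can be co-clustered within a factor $(1+o(1))\ln N/\ln\ln N$ of the optimum in time polynomial in $N$, with no conditioning assumption. (iii) Under the Exponential Time Hypothesis this factor is optimal, including its leading constant as the numbers of clusters grow. Both algorithms are instances of one meta algorithm.

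## 1. INTRODUCTION

Co-clustering summarizes a data matrix by grouping its rows into $k$ clusters and its columns into $l$ clusters. Banerjee et al. [6] unified several such methods, including information-theoretic co-clustering [13] and minimum sum-squared residue co-clustering [10]. In their framework one chooses a Bregman divergence, a measure on the entries, and a set of statistics to preserve. Their main algorithmic result [6, Theorem 3] is that alternating minimization converges to a local optimum.

The best global guarantees we know come from clustering rows and columns separately [2, 18, 20]. An $\alpha$-approximation for one-sided clustering yields the ratio $2\alpha$ for squared Euclidean distance, and $2\kappa\alpha$ for a divergence whose curvature varies by a factor $\kappa$ over the data. These bounds concern block averages under the uniform measure. They also exclude I-divergence on tables with zeros.

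This leaves two questions: *(a) can one come arbitrarily close to the global optimum, whichever statistics are preserved?* and *(b) what ratio is achievable when the curvature is unbounded?* For fixed $k$ and $l$, Theorem 1 answers (a) affirmatively under bounded conditioning. Theorems 2 and 3 answer (b) for I-divergence with the richest set of statistics, where the threshold is $\ln N/\ln\ln N$.

## 2. MOTIVATION

Let $Z$ be a table of $N$ observed pairs $(X,Y)$. With I-divergence and the richest statistics, the objective of [6] is, up to normalization,
$$N\cdot I(X;Y\mid \hat X,\hat Y), \tag{2.1}$$
where $\hat X,\hat Y$ are the clusters of $X,Y$. It vanishes exactly when every block has rank at most one.

Alternating minimization can stop far from the optimum. Take $k=3$, $l=1$ and the rows
$$(M,M,0,0),\quad (M,M+1,0,0),\quad (0,0,M,0),\quad (0,0,0,M).$$
In the clustering $\{1\},\{2\},\{3,4\}$, each normalized row is strictly closest in KL-divergence to its own cluster. The algorithm therefore stops there, at cost $2M\ln 2$. The clustering $\{1,2\},\{3\},\{4\}$ costs at most the $\chi^2$ statistic of its first block, which is at most $1/(4M)$. The ratio is $\Omega(N^2)$.

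Our starting point is that, after a change of coordinates, every reconstruction has bounded rank and the loss dominates squared distance. This lets us confine a near-optimal solution to one of polynomially many small regions. Within a region, a small sample of rows suffices to determine good column assignments. For (2.1), the main work is to control the entries that the reconstruction underestimates by a large factor.

## 3. FORMULATION AND ANALYSIS

### 3.1 Preliminaries

We use the formulation of [6]. Let $Z=[z_{uv}]$ be an $m\times n$ matrix, let $\nu$ be a positive probability measure on its positions $(U,V)$, and let $\phi$ be strictly convex. Put
$$d_\phi(z,z')=\phi(z)-\phi(z')-\phi'(z')(z-z').$$
A co-clustering is a pair of maps $\rho:[m]\to[k]$ and $\gamma:[n]\to[l]$. With $\hat U=\rho(U)$ and $\hat V=\gamma(V)$, the four constraint sets are
$$\mathcal C_1=\{\{\hat U\},\{\hat V\}\},\qquad \mathcal C_2=\{\{\hat U,\hat V\}\},$$
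$$\mathcal C_3=\{\{\hat U,\hat V\},\{U\},\{V\}\},\qquad \mathcal C_4=\{\{U,\hat V\},\{\hat U,V\}\}.$$
The reconstruction $\hat Z$ minimizes the Bregman information $E[\phi(Z')]-\phi(E[Z'])$ subject to $E[Z'|C]=E[Z|C]$ for all $C\in\mathcal C$. The cost is $J(\rho,\gamma)=E[d_\phi(Z,\hat Z)]$, and OPT is its minimum.

Throughout, $k$ and $l$ are fixed, and implied constants may depend on them. The symbol $\|\cdot\|$ denotes the unweighted Euclidean or Frobenius norm.

### 3.2 Conditioned Instances

**Definition 1** An instance is *$\kappa$-conditioned* if there is a closed interval $\mathcal I$ in the interior of $\operatorname{dom}\phi$ such that:

- $\mathcal I$ contains the entries of $Z$ and of all its reconstructions;
- $\phi''$ is continuous and positive on $\mathcal I$;
- $\nu_{uv}/\phi''(z)$ varies by at most a factor $\kappa$ over all $u,v$ and $z\in\mathcal I$.

For $\mathcal C_2$, the interval spanned by the data contains every reconstruction. With uniform $\nu$, this recovers the curvature assumption of [18] for smooth $\phi$.

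**Example 1.A (I-Divergence)** Let $\phi(z)=z\ln z$, let $\nu$ be uniform, and let the entries lie in $[a,b]$ with $a>0$. The formulas in [6, Table 1] place all reconstructed entries in $[a^3/b^2,b^3/a^2]$. Thus $\kappa=(b/a)^5$ works for all four constraint sets.

**Example 2.A (Squared Euclidean Distance)** For $\phi(z)=z^2$, take $\mathcal I=\mathbb R$ and $\kappa=\max\nu/\min\nu$. The data are unrestricted.

Rescale $\phi$ so that $2\le\nu_{uv}/\phi''\le2\kappa$ on $\mathcal I$. Let $\psi$ be the inverse of $\phi'$ on $\phi'(\mathcal I)$, extended affinely to a $C^1$ function on $\mathbb R$. Define
$$A_{uv}=\phi'(z_{uv}),\qquad \ell_{uv}(t)=\nu_{uv}\int_{A_{uv}}^t(\psi(t')-z_{uv})\,dt',\qquad L(T)=\sum_{u,v}\ell_{uv}(T_{uv}).$$
Both $\ell_{uv}$ and $\ell'_{uv}$ vanish at $A_{uv}$, and $2\le\ell''_{uv}\le2\kappa$. Hence
$$(t-A_{uv})^2\le\ell_{uv}(t)\le\kappa(t-A_{uv})^2,\qquad|\ell'_{uv}(t)|\le2\kappa|t-A_{uv}|, \tag{3.2}$$
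$$L(T')\le L(T)+2\kappa\|A-T\|\,\|T'-T\|+\kappa\|T'-T\|^2. \tag{3.3}$$
Let $\mathcal M(\rho,\gamma)$ be the linear span of the matrices that are functions of a single $C\in\mathcal C$. The next lemma is the projection property of [6] in these coordinates.

**Lemma 1** *On a $\kappa$-conditioned instance, $J(\rho,\gamma)=\min_{T\in\mathcal M(\rho,\gamma)}L(T)$.*

PROOF. The constraints say that $Z'-Z$ is $\nu$-orthogonal to $\mathcal M$. They fix $E[Z']$, so $\hat Z$ minimizes $E[\phi(Z')]$ subject to them. Since its entries are interior points, first-order optimality gives $\phi'(\hat Z)\in\mathcal M$.

Differentiation shows that $\ell_{uv}(t)=\nu_{uv}d_\phi(z_{uv},\psi(t))$ on $\phi'(\mathcal I)$, so $L(\phi'(\hat Z))=J$. The gradient of $L$ there is $[\nu_{uv}(\hat z_{uv}-z_{uv})]$, which annihilates $\mathcal M$. As $L$ is convex, this point is a minimizer. □

### 3.3 An Outlier Lemma

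A *count instance* is a nonnegative integer matrix $Z$ of total $N$, with I-divergence, uniform measure and constraint set $\mathcal C_4$. We delete zero rows and columns, so $m,n\le N$. For these instances we multiply the cost by $mn$ and write
$$J=\sum_{u,v}d(z_{uv},\hat z_{uv}),\qquad d(z,z')=z\ln(z/z')-z+z',$$
with the usual conventions at zero. This is (2.1).

Within a block, $\hat z_{uv}$ is the row sum times the column sum divided by the block total, and is zero if that total is zero. By Gibbs' inequality applied to the two marginals, it minimizes the block's divergence among nonnegative matrices of rank at most one. In particular, deleting rows or columns cannot increase the cost of a co-clustering.

We use the following standard comparisons (cf. [8]), in which $\Delta\ge1$:
$$
\begin{aligned}
d(z,z')&\ge(\sqrt z-\sqrt{z'})^2,\\
d(z,z')&\le(2+\ln\Delta)(\sqrt z-\sqrt{z'})^2&&\text{if }z\le\Delta z',\\
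d(z,z')&\ge z(\ln\Delta-1)&&\text{if }z\ge\Delta z'.
\end{aligned}\tag{3.4}
$$
The third is immediate. For the others, put $y=\sqrt{z/z'}$ and $f(y)=2y^2\ln y-y^2+1$, so that $d=z'f(y)$. Then $f(y)-(y-1)^2=2y(y\ln y-y+1)\ge0$. The function $(2+2\max(0,\ln y))(y-1)^2-f(y)$ vanishes at $1$. Its derivative is $4(y-1-y\ln y)\le0$ for $y<1$, and $4(y-1-\ln y)+2(y-1)^2/y\ge0$ for $y>1$. So it too is nonnegative.

If $J>0$, some entry has $|z_{uv}-\hat z_{uv}|\ge1/N$, and both numbers are at most $N$. Thus
$$J=0\quad\text{or}\quad J\ge1/(4N^3). \tag{3.5}$$

For a nonnegative matrix $T$, call $(u,v)$ a *$\Delta$-outlier* if $z_{uv}>\Delta T_{uv}^2$. Let $\Omega_\Delta(T)$ be the sum of $z_{uv}$ over the outliers. Square roots of data matrices are taken entrywise.

**Lemma 2** *If $T\ge0$ has rank at most one on each block of $(\rho,\gamma)$, and $\Delta\ge1$, then*
$$J(\rho,\gamma)\le(2+\ln N)\,\Omega_\Delta(T)+(2+\ln\Delta)\,\|\sqrt Z-T\|^2.$$

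PROOF. Consider a block of total $S=S_0+S_1$, where $S_1$ is its outlier mass. Every positive entry has $\hat z_{uv}\ge z_{uv}^2/S\ge z_{uv}/N$. This settles the case $S_0=0$.

Otherwise, write $T_{uv}^2=S'a_ub_v$ on the block, with $S'>0$ and probability vectors $a,b$. Let $r_u$ and $c_v$ be the outlier masses of row $u$ and column $v$ within the block. The rank-one matrix
$$z'_{uv}=(S_0a_u+r_u)(S_0b_v+c_v)/S$$
has total $S$. At an outlier, $z'_{uv}\ge z_{uv}^2/S\ge z_{uv}/N$. Everywhere, $z'_{uv}\ge T_{uv}^2S_0^2/(SS')$. The block therefore costs at most
$$S_1\ln N+\sum_{\text{non-outliers}}z_{uv}\ln\frac{z_{uv}}{T_{uv}^2}+S_0\ln\frac S{S_0}+S_0\ln\frac{S'}{S_0}.$$
The last two terms sum to at most $S_1+S'-S_0$, and the outliers contribute at most $S_1$ to $S'$. Hence the cost is at most
$$(2+\ln N)S_1+\sum_{\text{non-outliers}}d(z_{uv},T_{uv}^2).$$
Apply (3.4) and sum over the blocks. □

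### 3.4 A Localization Lemma

Both kinds of instance reduce to the following setting. We are given a real $m\times n$ matrix $A$ and finite label sets $\mathcal X,\mathcal Y\subset\mathbb R^r$, where $r$ depends only on $k,l$. A *labelling* assigns $x_u\in\mathcal X$ to each row and $y_v\in\mathcal Y$ to each column. Its matrix is $[\langle x_u,y_v\rangle]$.

A *cell* consists of nonempty lists $X_u\subseteq\mathcal X$ and $Y_v\subseteq\mathcal Y$, together with positive probability vectors $p$ on the rows and $q$ on the columns. Given a scale $\tau>0$, put $w_{uv}=\sqrt{\tau p_uq_v}$. Thus $\sum w_{uv}^2=\tau$.

**Lemma 3 (Localization Lemma)** *There is a constant $K_0=K_0(r)$ with the following property. Given $\tau>0$, $K\ge K_0$ and $0<\delta\le1$, one can compute a decomposition $A=\tilde A+R$ and a family of cells, with lists of size at most $(1+4K/\delta)^{2r}$, in time polynomial in $m,n,|\mathcal X|,|\mathcal Y|$.*

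*If a labelling has matrix $T^*$ with $\|A-T^*\|^2\le\tau$, then $\|R\|^2=O(\tau)$ and some cell satisfies both of the following.*

*(a) For all $u,v$ and all $x\in X_u$, $y\in Y_v$, we have $|\tilde A_{uv}-\langle x,y\rangle|\le Kw_{uv}$.*

*(b) There are a labelling with matrix $T$, and a labelling from the lists with matrix $T'$, such that*
$$\sum_{(u,v):\,T_{uv}\ne T^*_{uv}}(A_{uv}-T_{uv})^2=O(\tau/K),\qquad|T'_{uv}-T_{uv}|\le\delta w_{uv}\quad\text{for all }u,v.$$

PROOF. Every matrix has a set of at most $r$ rows such that projection onto their span has squared error at most $r+1$ times that of the best rank-$r$ approximation [12]. Let $\tilde A$ be the best such projection, found by enumeration. If $T^*$ exists, then $\|R\|^2\le(r+1)\tau$. If this inequality fails, output no cells.

Factor $\tilde A_{uv}=\langle\tilde x_u,\tilde y_v\rangle$ in $\mathbb R^r$. Set $\xi_u(x)=(\tilde x_u,-x)$ and $\eta_v(y)=(\tilde y_v,y)$, so that
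$$\tilde A_{uv}-\langle x,y\rangle=\langle\xi_u(x),\eta_v(y)\rangle.$$

*Choosing coordinates.* Enumerate all pairs $(B,M)$ of the following form. The matrix $B$ has $j\le2r$ linearly independent columns, each equal to some $\eta_v(y)$; we allow $j=0$. The matrix $M$ is a symmetric positive definite $j\times j$ integer matrix with entries of magnitude at most $n+2r$. There are polynomially many pairs.

For a row label put $\bar x=M^{1/2}B^\top\xi_u(x)$ and $a_u(x)=\|\bar x\|^2$. If $\eta_v(y)=Bc$, put $\bar y=M^{-1/2}c$ and $b_v(y)=\|\bar y\|^2$. If $\eta_v(y)$ is outside the span of $B$, put $b_v(y)=\infty$. Whenever $b_v(y)$ is finite,
$$\tilde A_{uv}-\langle x,y\rangle=\langle\bar x,\bar y\rangle,\qquad\langle\bar x,\bar y\rangle^2\le a_u(x)b_v(y). \tag{3.6}$$

Let $(x^*,y^*)$ be the labelling of $T^*$, and let $c_0=(1+3r)(2r+4)$. We claim that some pair satisfies
$$\sum_ua_u(x_u^*)\le c_0\tau,\qquad\sum_vb_v(y_v^*)\le c_0. \tag{3.7}$$
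Among the vectors $\eta_v(y_v^*)$, choose a basis $B$ of their span with maximum volume. By Cramer's rule, $\eta_v(y_v^*)=Bc_v$ with $\|c_v\|_\infty\le1$. The matrix $M^*=\sum_vc_vc_v^\top$ has entries of magnitude at most $n$. Also $M^*\succeq I$, since the $c_v$ include the coordinate vectors.

Round $M^*$ symmetrically to the nearest integers and add $jI$. The rounding error has operator norm at most $j/2$, so the result satisfies $M^*\preceq M\preceq(1+3r)M^*$. Consequently
$$\sum_ua_u(x_u^*)\le(1+3r)\|\tilde A-T^*\|^2\le c_0\tau,\qquad\sum_vb_v(y_v^*)=\operatorname{tr}(M^{-1}M^*)\le2r.$$
This proves the claim.

*Constructing the cell.* Let $\alpha_u=\min_xa_u(x)$ and $\beta_v=\min_yb_v(y)$. Discard the pair $(B,M)$ unless $\sum\alpha_u\le c_0\tau$ and $\sum\beta_v\le c_0$. Define
$$p_u\propto\frac1m+\frac{\|R_{u\cdot}\|^2+\alpha_u}\tau,\qquad q_v\propto\frac1n+\frac{\|R_{\cdot v}\|^2}\tau+\beta_v.$$
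Both normalizing sums are at most $K_0:=c_0+r+2$. Hence
$$\|R_{u\cdot}\|^2+\alpha_u\le K_0\tau p_u,\qquad\|R_{\cdot v}\|^2+\tau\beta_v\le K_0\tau q_v. \tag{3.8}$$

Call a row label *eligible* if $a_u(x)\le K\tau p_u$, and a column label eligible if $b_v(y)\le Kq_v$. The minimizers are eligible by (3.8). Let $X_u$ be a maximal set of eligible labels whose vectors $\bar x$ are pairwise more than $(\delta/2K)\sqrt{K\tau p_u}$ apart. Define $Y_v$ in the same way, with separation $(\delta/2K)\sqrt{Kq_v}$. A volume comparison gives the bound on list size, and (3.6) gives (a). Only squared distances are needed, so rational input requires only rational arithmetic.

*Modifying the labelling.* Fix a pair satisfying (3.7). Call a row or column *bad* if its starred label is ineligible. By (3.7), the bad rows have $p$-mass at most $c_0/K$, and the bad columns have $q$-mass at most $c_0/K$.

Replace their labels by minimizers of $a_u$ and $b_v$, and let $T$ be the resulting matrix. The new labelling still satisfies (3.7). By (3.6) and (3.8), a bad row has
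$$\sum_v(A_{uv}-T_{uv})^2\le2\|R_{u\cdot}\|^2+2c_0\alpha_u=O(\tau p_u).$$
Similarly, a bad column has squared error at most $2\|R_{\cdot v}\|^2+2c_0\tau\beta_v=O(\tau q_v)$. Summing proves the first part of (b).

All labels are now eligible. Move each to a nearest member of its list, measured by the vectors $\bar x$ or $\bar y$. By maximality and (3.6), the row move and the column move each change entry $(u,v)$ by at most $\delta w_{uv}/2$. This gives $T'$. □

## 4. A META ALGORITHM

### 4.1 Outline

A *trial* specifies a scale $\tau$ and label sets in which each label determines a cluster.

**Algorithm 1**

- **Step 1:** For each trial, construct the cells of Lemma 3.
- **Step 2:** In each cell, approximately minimize a sum of entrywise costs $c_{uv}(x_u,y_v)$, using Lemma 4 below.
- **Step 3:** Return the co-clustering of the best labelling found.

Sections 4.3 and 4.4 specify the trials, the entrywise costs and the comparison in Step 3.

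### 4.2 A Sampling Lemma

Step 2 combines exhaustive sampling [4] with the median-of-averages sampler [7]. We use the following consequence of the expander walk bound, applied to a fixed power of the Margulis graph [16, Sections 3 and 8].

*There is an absolute constant $\eta_0>0$ such that, for every $P$ and $t\ge5$, one can list $P^22^{O(t)}$ sequences of $t$ elements of $\mathbb Z_P^2$, in time polynomial in their number, with the following property. For any subset of $\mathbb Z_P^2$ of density at most $\eta_0$, at most a $2^{-t}$ fraction of the sequences have half or more of their terms in that subset.*

**Lemma 4** *Consider a cell with lists of size at most $Q$, where $Q\ge2$. Suppose the maximum and minimum of $c_{uv}$ on $X_u\times Y_v$ differ by $o_{uv}$, and put*
$$W=\sum_{u,v}\frac{o_{uv}^2}{p_uq_v}=\tau\sum_{u,v}\frac{o_{uv}^2}{w_{uv}^2}.$$
*For every integer $s\ge2$, a labelling from the lists whose total cost is within $O(\sqrt{W/s})$ of the minimum can be found deterministically in time $\exp(O(s\ln^2(Qs)))\,(mn)^{O(1)}$.*

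PROOF. Subtract constants so that $0\le c_{uv}\le o_{uv}$. Fix an optimal labelling $(x^\circ,y^\circ)$ and put
$$F_v(y)=\sum_uc_{uv}(x_u^\circ,y),\qquad\sigma_v^2=\sum_uo_{uv}^2/p_u.$$
Cauchy–Schwarz gives $0\le F_v\le\sigma_v$ and $\sum_v\sigma_v\le\sqrt W$.

Choose a prime $P$ between $2m+s$ and $2(2m+s)$. Allocate $\lceil p_uP/2\rceil$ elements of $\mathbb Z_P$ to row $u$, and allocate the remaining elements arbitrarily. A uniform element then selects $u$ with probability $p'_u\ge p_u/2$.

A uniform seed $(a,b)\in\mathbb Z_P^2$ selects $s$ pairwise independent rows through the elements $a+ib$, $1\le i\le s$. The average of $c_{uv}(x_u^\circ,y)/p'_u$ over these rows has mean $F_v(y)$ and variance at most $2\sigma_v^2/s$. By Chebyshev's inequality, its error is $O(\sigma_v/\sqrt s)$ for all but an $\eta_0$ fraction of the seeds.

Take the least odd $t\ge5$ with $2^t\ge Qs$, and a random sequence of $t$ seeds from the family above. Estimate $F_v(y)$ by the median of the $t$ averages, and let $y_v$ minimize the estimate. For each $v$, with probability at least $1-1/s$ all its estimates are accurate, and then
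$$F_v(y_v)\le F_v(y_v^\circ)+O(\sigma_v/\sqrt s).$$
Otherwise the excess is at most $\sigma_v$. Summing expectations, some sequence gives $(x^\circ,y)$ a total excess of $O(\sqrt{W/s})$.

The estimates use $x^\circ$ on at most $st$ rows. Try every sequence and all the at most $Q^{st}$ labellings of its rows. For each, compute the column labels as above and then give each row its best label. Return the cheapest result. □

### 4.3 The Algorithm for Conditioned Instances

Since $\phi$ is arbitrary, we count real arithmetic operations, comparisons, and evaluations of $\phi,\phi',\phi''$ and $(\phi')^{-1}$. The interval and bounds of Definition 1 are given.

**Theorem 1** *Fix $k,l$. For any of $\mathcal C_1,\dots,\mathcal C_4$, any $\kappa$-conditioned instance and any $0<\varepsilon\le1$, a co-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in*
$$\exp\big(O((\kappa/\varepsilon)^7)\big)\,(mn)^{O(1)}$$
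*operations. The exponent of $mn$ depends only on $k,l$.*

PROOF. *Labels.* Write $g=\rho(u)$ and $h=\gamma(v)$. The matrices in $\mathcal M(\rho,\gamma)$ are those of the form
$$T_{uv}=\theta_{gh}+a_{uh}+b_{vg},$$
subject to the following restrictions:

- for $\mathcal C_1$, $a=b=0$ and $\theta_{gh}=\theta'_g+\theta''_h$;
- for $\mathcal C_2$, $a=b=0$;
- for $\mathcal C_3$, $a_{uh}$ is independent of $h$ and $b_{vg}$ is independent of $g$;
- for $\mathcal C_4$, none.

For fixed $\theta$, this is the matrix of the labelling
$$x_u=(e_g,\ \theta_{g\cdot}+a_{u\cdot}),\qquad y_v=(b_{v\cdot},\ e_h)$$
in $\mathbb R^{k+l}$, where $e_g,e_h$ are coordinate vectors.

*Scale.* Choose representatives $u_g,v_h$ of the nonempty clusters, numbered so that cluster 1 is nonempty on each side. Parameters for $T\in\mathcal M$ are given by
$$\theta_{gh}=T_{u_gv_h},\qquad a_{uh}=T_{uv_h}-T_{u_{\rho(u)}v_h},\qquad b_{vg}=T_{u_gv}-T_{u_gv_{\gamma(v)}}.$$
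For $\mathcal C_3$, use $h=1$ in the formula for $a$ and $g=1$ in the formula for $b$. For $\mathcal C_2$, keep only $\theta$. For $\mathcal C_1$, use $\theta'_g=T_{u_gv_1}$ and $\theta''_h=T_{u_1v_h}-T_{u_1v_1}$. Set unused free parameters to zero.

Applied to arbitrary matrices, these formulas define a linear projection $\Pi$ onto $\mathcal M$. Each entry of $A-\Pi A$ is a signed sum of at most six entries of $A$. Let $\mu$ be the largest absolute entry of $A-\Pi A$. Since $A-\Pi A=(I-\Pi)(A-T)$ for every $T\in\mathcal M$, Lemma 1 and (3.2) give
$$\mu^2/36\le J(\rho,\gamma)\le\kappa mn\mu^2. \tag{4.9}$$

If $A=0$, every cost is zero. Otherwise try all $D=2^j\mu'/12$, where $\mu'$ is a positive signed sum of at most six entries of $A$ and $j$ is an integer with $0\le j\le\log_2(24\kappa mn)$. If $\mathrm{OPT}>0$, then (4.9) shows that some choice satisfies $\mathrm{OPT}\le D^2\le4\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the smallest choice has $D^2$ below every positive cost. In both cases it suffices to reach cost $\mathrm{OPT}+\varepsilon D^2/4$ for this $D$.

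*Trials.* Let $K=\lceil C\kappa/\varepsilon\rceil$ for a sufficiently large constant $C$. Put $\delta=1/K$, $s=K^6$ and $\tau=16D^2$. Restrict each free parameter to the values
$$\pi+\frac{iD}{Kmn},\qquad i\in\mathbb Z,\quad|i|\le2Kmn,$$
where $\pi$ is zero, an entry of $A$, or a difference of two entries. Each choice of $D$ and $\theta$ is a trial. The number of trials and the sizes of the label sets are $(Kmn)^{O(1)}$. Use the costs $c_{uv}(x,y)=\ell_{uv}(\langle x,y\rangle)$, and compare labellings by $L$ in Step 3.

*Analysis.* Let $T^\circ$ attain OPT in Lemma 1. Since $\|A-T^\circ\|\le D$, each of its free parameters lies within $2D$ of the corresponding expression in $A$. Rounding the parameters gives, in some trial, a labelling with matrix $T^*$ such that $\|T^*-T^\circ\|\le3D/K$. In particular, $\|A-T^*\|^2\le\tau$.

Take the cell and the matrices $T,T'$ of Lemma 3. Then $\|A-T\|^2=O(\tau)$ and $\|T'-T\|\le\sqrt\tau/K$. Each step in $T^\circ\to T^*\to T\to T'$ increases $L$ by $O(\kappa\tau/K)$. For the middle step this follows from (3.2) and Lemma 3(b), and for the other two from (3.3).

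By Lemma 3(a) and (3.2),
$$o_{uv}\le4\kappa Kw_{uv}(|R_{uv}|+Kw_{uv}),\qquad\text{so}\qquad W=O(\kappa^2K^4\tau^2).$$
Lemma 4 therefore adds another $O(\kappa\tau/K)$. For large $C$, the labelling returned has $L\le\mathrm{OPT}+\varepsilon D^2/4$. By Lemma 1, its co-clustering costs no more. Finally, $Q=K^{O(1)}$, so $s\ln^2(Qs)=O(K^7)$. □

### 4.4 The Algorithm for Count Instances

Here Step 2 minimizes outlier mass, and the cell itself controls the other term of Lemma 2. Running time is measured in bit operations. It is polynomial in the input length when the table is given as a list of $N$ observations.

**Theorem 2** *Fix $k,l$. A deterministic algorithm running in time $N^{O(1)}$ finds, for every count instance, a co-clustering with*
$$J\le\left(1+O\!\left(\frac{\ln\ln\ln N}{\ln\ln N}\right)\right)\frac{\ln N}{\ln\ln N}\cdot\mathrm{OPT}\qquad(N\to\infty).$$

PROOF. Solve instances with bounded $N$ by enumeration. Otherwise put $\lambda=\ln\ln N$, and choose integers $K,\Delta$ and parameters $\delta,s$ with
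$$K=\Theta(\lambda^2),\qquad\Delta=\Theta(\ln N/\lambda^{14}),\qquad\delta=1/\Delta,\qquad s=\Delta K^6.$$
We may assume that $\Delta\ge K\ge\max(4,K_0)$.

*Trials.* Use the grid of multiples of $N^{-4}$ in $[0,N]$. Let $A$ be $\sqrt Z$ rounded up to the grid. A row label is a $k\times l$ array of grid values supported on one row, whose index is its cluster. A column label is such an array supported on one column. The zero array is assigned to cluster 1. Every labelling has a nonnegative matrix of rank at most one on each block. Try all powers of two $\tau\in[N^{-4},8N^2]$.

Take an optimal co-clustering. On each nonzero block,
$$\sqrt{\hat z_{uv}}=\sqrt{\text{row sum}}\cdot\sqrt{\text{column sum}/\text{total}}.$$
Round both factors up to the grid, using zero factors on zero blocks. The resulting labelling satisfies $0\le T^*_{uv}-\sqrt{\hat z_{uv}}\le3N^{-7/2}$. By (3.4), for large $N$,
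$$\|A-T^*\|^2\le(\sqrt{\mathrm{OPT}}+4N^{-5/2})^2\le2(\mathrm{OPT}+N^{-4}),\qquad\Omega_\Delta(T^*)\le\frac{\mathrm{OPT}}{\ln\Delta-1}.$$
Since $\mathrm{OPT}\le N\ln N$, some trial has $\tau$ between two and four times $\mathrm{OPT}+N^{-4}$. Fix that trial, and take the cell and the matrices $T,T'$ of Lemma 3.

*The cell contains a labelling with small outlier mass.* For $t\ge0$,
$$z_{uv}>4t^2\quad\Longrightarrow\quad z_{uv}\le4(A_{uv}-t)^2. \tag{4.10}$$
Lemma 3(b) therefore gives $\Omega_\Delta(T)\le\Omega_\Delta(T^*)+O(\tau/K)$.

Suppose an entry is a $4\Delta$-outlier for $T'$ but not a $\Delta$-outlier for $T$. Then $\delta w_{uv}>\sqrt{z_{uv}/(4\Delta)}$. Such entries have total mass at most $4\Delta\delta^2\tau=4\tau/\Delta$. Hence
$$\Omega_{4\Delta}(T')\le\frac{\mathrm{OPT}}{\ln\Delta-1}+O(\tau/K). \tag{4.11}$$

*Searching the cell.* Call an entry *light* if $z_{uv}\le64\Delta K^2w_{uv}^2$, and *heavy* otherwise. In Step 2 use
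$$c_{uv}(x,y)=\begin{cases}z_{uv}&\text{if the entry is light and }z_{uv}>4\Delta\langle x,y\rangle^2,\\0&\text{otherwise.}\end{cases}$$
If $c_{uv}$ is not identically zero on the lists, then (4.10) and Lemma 3(a) give $z_{uv}\le8(R_{uv}^2+K^2w_{uv}^2)$. Multiplying this by the bound that defines lightness,
$$o_{uv}^2\le512\,\Delta K^2w_{uv}^2(R_{uv}^2+K^2w_{uv}^2).$$
Thus $W=O(\Delta K^4\tau^2)$. Lemma 4 returns a labelling, with matrix $T''$, whose light $4\Delta$-outlier mass exceeds that of $T'$ by at most $O(\tau/K)$.

At a heavy entry, Lemma 3(a) gives
$$|T''_{uv}-T'_{uv}|\le2Kw_{uv}<\sqrt{z_{uv}/(16\Delta)}.$$
So every heavy $16\Delta$-outlier for $T''$ is a $4\Delta$-outlier for $T'$. Adding the light and heavy contributions and using (4.11),
$$\Omega_{16\Delta}(T'')\le\frac{\mathrm{OPT}}{\ln\Delta-1}+O(\tau/K).$$

*Cost.* Lemma 3(a) also gives $\|\sqrt Z-T''\|^2=O(K^2\tau)$. Since $\ln\Delta=\lambda-O(\ln\lambda)$, Lemma 2 yields
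$$
\begin{aligned}
J&\le(2+\ln N)\left(\frac{\mathrm{OPT}}{\ln\Delta-1}+O(\tau/\lambda^2)\right)+O(\lambda^5\tau)\\
&\le\left(1+O\!\left(\frac{\ln\lambda}\lambda\right)\right)\frac{\ln N}\lambda\,(\mathrm{OPT}+N^{-4}).
\end{aligned}
$$
If $\mathrm{OPT}=0$, then (3.5) forces $J=0$. Otherwise (3.5) gives $N^{-4}\le4\,\mathrm{OPT}/N$, and the stated bound follows.

*Time.* There are $N^{O(1)}$ trials, labels and cells. Also $\ln(Qs)=O(\lambda)$, so
$$s\ln^2(Qs)=O(\Delta\lambda^{14})=O(\ln N).$$
Step 3 compares candidates by $J$. This can be done exactly, because $e^J=\prod_{z_{uv}>0}(z_{uv}/\hat z_{uv})^{z_{uv}}$ is a rational number with $N^{O(1)}$ bits. □

The updates of [6] never increase the cost. Running them from the output of Theorem 1 or 2 therefore gives a fixed point of that algorithm with the same global guarantee.

## 5. A MATCHING LOWER BOUND

The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $n_0$, counting variables and clauses, cannot be decided in time $2^{o(n_0)}$ [17].

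A Label Cover instance is a bipartite graph with edge multiset $\mathcal E$ and maps $\pi_e:\Sigma_1\to\Sigma_2$. An assignment satisfies $e=(u,v)$ if $\pi_e$ sends the value of $u$ to the value of $v$. We use the theorem of Moshkovitz and Raz [19, Theorem 11] in the following form (see also [21, Theorem 2.2]).

*For every fixed $\eta>0$, 3SAT of size $n_0$ reduces in polynomial time to Label Cover with $|\mathcal E|\le n_0^{1+o(1)}$, and with degrees and alphabet sizes bounded in terms of $\eta$. Satisfiable formulas give satisfiable instances. Unsatisfiable formulas give instances in which no assignment satisfies more than $\eta|\mathcal E|$ edges.*

### 5.1 A Rigid Frame

We first express all constraints through one fixed relation. Greedily colour the right vertices with a constant number $c$ of colours, so that distinct vertices with a common neighbour receive different colours $\chi(v)$. Put $\mathcal F=\Sigma_2^{[c]}$ and $\mathcal G=[c]\times\Sigma_2$. Say that $f\in\mathcal F$ and $(i,\sigma)\in\mathcal G$ *agree* if $f(i)=\sigma$. Define
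$$\Lambda_u=\{f:\text{for some }\sigma\in\Sigma_1,\ f(\chi(v))=\pi_e(\sigma)\text{ for all edges }e=(u,v)\},\qquad\Lambda_v=\{\chi(v)\}\times\Sigma_2.$$

In the satisfiable case, we can choose an element of every list so that all edges agree. In the unsatisfiable case, at most $\eta|\mathcal E|$ edges can have agreeing endpoints that both lie in their lists. Indeed, choosing a witness $\sigma$ at each such left vertex satisfies all these edges.

Create the following distinct classes:

- *row classes:* a reference class, one class for each element of $\mathcal F$, and one for each subset of $\mathcal G$;
- *column classes:* a reference class, one class for each element of $\mathcal G$, and one for each subset of $\mathcal F$.

Add dummy classes to reach any prescribed larger constants $k,l$. Number the classes by $[k]$ and $[l]$, with both reference classes numbered 1. A pair $(g,h)$ is *free* in three cases:

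1. $g\in\mathcal F$ and $h\in\mathcal G$ agree;
2. $g\in\mathcal F$ and $h$ is a subset of $\mathcal F$ containing $g$;
3. $h\in\mathcal G$ and $g$ is a subset of $\mathcal G$ containing $h$.

All other pairs are *occupied*.

The *frame* $Z_0$ has rows $(g,i)$ for $0\le i\le k$ and columns $(h,j)$ for $0\le j\le l$. Their entry is $h^ig^j$ if $(g,h)$ is occupied, and zero if it is free. Each column class $h\ne1$ also has a *marker column*, equal to $h^i$ in row $(1,i)$ and zero elsewhere. Each row class $g\ne1$ has a *marker row*, equal to $g^j$ in column $(1,j)$ and zero elsewhere.

**Lemma 5** *The partition of $Z_0$ into classes has cost zero. Every other $k\times l$ co-clustering, up to renaming clusters, costs at least a constant $\omega>0$.*

PROOF. Each block of the class partition has rank at most one by construction.

Conversely, consider a co-clustering of cost zero. Two of the $k+1$ reference rows, say $(1,i)$ and $(1,i')$, share a cluster. Every column of class $h$ has entries $h^i,h^{i'}$ in these rows. Columns of different classes thus give a nonzero $2\times2$ minor and cannot share a cluster. There are $l$ classes and at most $l$ clusters, so the clusters are the classes. The same argument applies to rows. The frame is fixed and has finitely many co-clusterings, which gives $\omega$. □

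### 5.2 The Reduction

For an integer $D\ge27|\mathcal E|^2$, start from $DZ_0$. Add a row for each left vertex and a column for each right vertex. The new entries are zero except as follows:

- entry $(u,v)$ is the number of edges between $u$ and $v$;
- row $u$ has the entry $\deg u$ in the marker column of class $\Lambda_u$;
- column $v$ has the entry $\deg v$ in the marker row of class $\Lambda_v$.

The new entries sum to $3|\mathcal E|$, so $N=\Theta(D)$.

**Lemma 6** *In the satisfiable case, $\mathrm{OPT}\le|\mathcal E|\ln|\mathcal E|$. In the unsatisfiable case,*
$$\mathrm{OPT}\ge\min\left\{\omega D,\ (1-\eta)|\mathcal E|\left(\ln\frac D{9|\mathcal E|^2}-1\right)\right\}.$$

PROOF. In the satisfiable case, cluster the frame by class and each vertex by its chosen list element. All new nonzero entries lie in free blocks, so occupied blocks cost zero. A free block of type 2 or 3 is supported on one column or one row, and also costs zero. Blocks of type 1 contain total mass $|\mathcal E|$, and each positive entry in them has $z/\hat z\le|\mathcal E|$. This gives the upper bound.

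Now take any co-clustering in the unsatisfiable case. If it does not partition the frame into classes, restriction to the frame shows that it costs at least $\omega D$. Otherwise every vertex inherits a class from its cluster.

Call a new nonzero entry *charged* if it lies in an occupied block in which neither its row nor its column contains a nonzero frame entry. Its row and column sums in that block are at most $3|\mathcal E|$, while the block total is at least $D$. By (3.4), it costs at least $\ln(D/(9|\mathcal E|^2))-1$ per unit of mass.

Consider an edge $(u,v)$. If its block is occupied, its entry is charged. If its block is free, neither endpoint is in a reference class. In that case, if the class $g$ of $u$ is outside $\Lambda_u$, then the block $(g,\Lambda_u)$ is occupied. Its marker column has no nonzero frame entry there, because $g\ne1$. So the entry $\deg u$ is charged, and its mass accounts for all edges at $u$. The same holds for $v$.

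Every remaining edge has agreeing endpoints in their lists, and there are at most $\eta|\mathcal E|$ such edges. The charged mass is therefore at least $(1-\eta)|\mathcal E|$. All other terms $d(z,\hat z)$ are nonnegative. □

**Theorem 3** *For every $0<\varepsilon<1$ there is a $k_0$ such that the following holds for all fixed $k,l\ge k_0$. Under ETH, no algorithm running in time $N^{O(1)}$ approximates count instances within*
$$(1-\varepsilon)\frac{\ln N}{\ln\ln N}$$
*for all large $N$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time $N^{O(1)}$ has a constant ratio.*

PROOF. Take $\eta=\varepsilon/2$ and $D=2^{\lceil n_0/\ln n_0\rceil}$. Then
$$\ln N=(1+o(1))\ln D,\qquad\ln|\mathcal E|\le(1+o(1))\ln\ln N.$$
The bounds in Lemma 6 differ by a factor of at least $(1-\eta-o(1))\ln N/\ln\ln N$. The cost returned by the supposed algorithm would thus decide satisfiability in time $N^{O(1)}=2^{o(n_0)}$.

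For the second statement, take $D=n_0^C$ for a large integer constant $C$. The reduction now takes polynomial time, and its gap is at least $(1-\eta)(C-2)-o(1)$. This exceeds any given constant for suitable $C$, and $k,l$ do not depend on $C$. □

## 6. RELATED WORK

This work draws on three areas: co-clustering, one-sided Bregman clustering, and low-rank approximation.

The framework and the projection property behind Lemma 1 are due to Banerjee et al. [6]. Anagnostopoulos, Dasgupta and Kumar [2] and Puolamäki, Hanhijärvi and Garriga [20] gave constant ratios for block-constant models. The closest predecessor of Theorem 1 is the extension to Bregman divergences by Jegelka, Sra and Banerjee [18]. For fixed $k,l$, Theorem 1 replaces their ratio $2\kappa\alpha$ by $1+\varepsilon$, and covers the other three constraint sets and nonuniform measures. Their reduction remains efficient when $k,l$ grow, whereas our algorithm does not.

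For one-sided clustering, Ackermann, Blömer and Sohler [1] obtained approximation schemes under curvature assumptions. Chaudhuri and McGregor [9] obtained a logarithmic ratio for KL-divergence without them. We know of no earlier approximation guarantee for the two-sided objective (2.1) on unrestricted tables.

Approximation schemes for binary low-rank problems appear in [5, 15]. Cohen-Addad et al. [11] treat $\ell_0$ low-rank approximation as a dense constraint satisfaction problem. Closest to Lemma 3 is the work of Anderson, Bakshi and Hopkins [3] on $\ell_p$ low-rank approximation. They also start from a coarse solution, balance the residual factors by a change of basis, and then apply an additive scheme. Lemma 3 allows arbitrary finite label sets and gives an entrywise bound for every labelling in a cell. That bound makes the sample size in Theorem 2 nearly linear in $\Delta$, which yields the leading constant 1.

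Lemma 4 adapts the methods of [4, 7]. Expressing a constraint problem through a fixed bipartite relation, as in Section 5.1, is an idea that goes back to Feder and Vardi [14].

## 7. DISCUSSION

For fixed numbers of clusters, the local guarantee of [6] can be strengthened to a global $(1+\varepsilon)$ guarantee whenever the condition number is bounded. Some restriction is necessary, since count instances admit no constant ratio unless $\mathrm P=\mathrm{NP}$. Under ETH, their best polynomial-time ratio is $\Theta(\ln N/\ln\ln N)$ for all sufficiently large fixed $k,l$, and its leading constant tends to 1 as $k,l$ grow.

The exponents in our running times are large, and we make no claim of practical speed. The lower bound also needs many clusters, so it does not determine the best ratio for small cases such as $k=l=2$.
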